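# The Cyclic Barzilai-Borwein Method Fails Almost Everywhere at a Class of Singular Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic Barzilai-Borwein (CBB) method keeps each BB stepsize for $m$ iterations. It is known to converge locally at a minimizer with positive definite Hessian. We study how far this hypothesis can be relaxed for the functions $f(\xi,\eta)=\xi^2/2+h(\eta)$, when the method is run without a line search or stepsize bounds. Suppose that $h$ is analytic and has a strict but degenerate minimum at $0$, as $\eta^4/4$ does. Then for every $m\ge2$, the starting pairs from which CBB converges to the origin form a set of measure zero, whereas the BB method ($m=1$) converges R-linearly from an open set. For $h=|\eta|^p/p$ and $m\ge2$, local convergence holds if $2<p<4m/(2m-1)$ and fails if $p>4m/(2m-1)$. The failure occurs almost everywhere for all such $p$ when $m=2$, and for $p\ge(4m-8)/(2m-5)$ when $m\ge3$. On the quartic, an adaptive CBB method without stepsize bounds has a nonstationary accumulation point for an open set of starting pairs, although every step satisfies the nonmonotone Armijo condition with memory 16.

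**Key words:** gradient method, cyclic Barzilai-Borwein method, singular Hessian, divergence, nonmonotone line search.

**AMS subject classifications.** 90C30, 65K05.

## 1 Introduction

We are concerned with minimizing a smooth function $f$ by the gradient iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\qquad k\ge1. \tag{1.1}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the cyclic Barzilai-Borwein (CBB) method with cycle length $m$ takes

$$\alpha_{mj+1}=\dots=\alpha_{mj+m}=\frac{s_{mj}^{\mathsf T}s_{mj}}{s_{mj}^{\mathsf T}y_{mj}},\qquad j=0,1,\dots. \tag{1.2}$$

The iterates are determined by a starting pair $(x_0,x_1)$. The choice $m=1$ is the BB method [1].

Friedlander, Martínez, Molina and Raydan [8] proved convergence on strictly convex quadratics. Dai, Hager, Schittkowski and Zhang [6] proved local R-linear convergence of CBB at a minimizer where the Hessian is positive definite and locally Lipschitz. They also developed an adaptive, safeguarded implementation, and reported that it copes well with nearly singular Hessians. For $m=1$, Yang and Yuan [13] recently found the sharp local rate under weaker smoothness, still assuming positive definiteness.

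It is natural to ask whether this assumption can be dropped, at least for almost every starting pair. There is some reason to hope so. Davis, Drusvyatskiy and Jiang [7] showed that a gradient method which alternates many short steps with a single long one converges nearly linearly under fourth-order growth. The BB formula produces short and long steps by itself. Moreover, reusing a stepsize is beneficial on quadratics [5, 6]. In particular, Gu [10] proved that cyclic steepest descent converges doubly exponentially from almost every point when the cycle is long enough.

The closest negative results that we know concern $m=1$ and nonsingular Hessians. Burdakov, Dai and Huang [3] constructed a strongly convex function on which BB cycles among four points. Li, Jiang and Hong [11] found open sets of quadratic problems on which BB converges, but only linearly.

We show that for $m\ge2$ convergence can fail for almost every starting pair, however close to the minimizer. Our examples have the form

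$$f(x)=\tfrac12\xi^2+h(\eta),\qquad x=(\xi,\eta)\in\Re^2, \tag{1.3}$$

where

$$h'(\eta)=\eta|\eta|^{p-2}\omega(\eta),\qquad p>2,\qquad \omega \text{ is real analytic on }\Re,\quad \omega(0)>0. \tag{1.4}$$

The simplest is the convex polynomial $\xi^2/2+\eta^4/4$. The flat component $\eta_k$ tends to zero, but repeated long steps create peaks in $\xi_k$. That a long step displaces the stiff component is already observed in [7]. The work here is to show that almost no trajectory can keep these peaks small.

In Section 2 we rewrite the iteration in logarithmic variables and bound the peaks from above. Such variables are used for quadratics in [1, 4], and the device of discarding bounded terms comes from Dai and Fletcher [5]. In Section 3 we prove lower bounds for almost every starting pair and identify the critical exponent $p=4m/(2m-1)$. In Section 4 we show that BB converges R-linearly from an open set. We also show that the angle test of [6] for ending a cycle does not restore convergence, even in combination with a nonmonotone line search.

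## 2 The iteration near a singular minimizer

We assume (1.3)–(1.4) unless stated otherwise. Replacing $f(x)$ by $t^{-2}f(tx)$ only rescales the iterates, so we take $\omega(0)=1$. A *state* is a triple $(\xi,\eta,\alpha)$, consisting of an iterate and the stepsize to be used there. One step gives

$$\xi_+=(1-\alpha)\xi,\qquad \eta_+=\eta-\alpha h'(\eta).$$

The BB stepsize computed from this step is

$$\alpha^{BB}=\frac{\rho^2+1}{\rho^2+c},\qquad \rho=\frac{\xi}{h'(\eta)},\qquad c=\frac{h'(\eta)-h'(\eta_+)}{\eta-\eta_+}. \tag{2.1}$$

Fix $\bar z\in(1/(p-1),1)$. Choose $\bar\eta>0$ so small that, for $0<|\eta|\le\bar\eta$,

$$0<\bar z\,\omega(\eta)<1,\qquad |\eta|^{p-2}/\bar z<h''(\eta)\le\tfrac12,$$

and $h'(\eta)/\eta$ increases with $|\eta|$ on each side of $0$. Define

$$\mathcal R=\{(\xi,\eta,\alpha):\ \xi\ne0,\ \ 0<|\eta|<\bar\eta,\ \ \alpha>1,\ \ \alpha|\eta|^{p-2}<\bar z\}.$$

For a state in $\mathcal R$, the point $\eta_+$ lies strictly between $0$ and $\eta$. Since $c$ is the mean of $h''$ between $\eta_+$ and $\eta$,

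$$|\eta_+|^{p-2}/\bar z<c\le\tfrac12,\qquad 1<\alpha^{BB}\le1/c. \tag{2.2}$$

Hence the next state is in $\mathcal R$, whether the stepsize is kept or recomputed. Along an orbit in $\mathcal R$ the numbers $|\eta_k|$ decrease, and their limit is $0$ because $\alpha_k>1$.

**Lemma 1.** *Let $m\ge2$. There is $\delta>0$ such that, if $x_0\ne x_1$ and $|\eta_0|,|\eta_1|<\delta$, one of the following holds:*

(i) *a component of $x_2$ vanishes, and the iterates converge to the origin or stop there;*

(ii) *the state at iteration $m+1$ lies in $\mathcal R$.*

**Proof.** Put $u_k=\alpha_kh'(\eta_k)/\eta_k$, so that $\eta_{k+1}=(1-u_k)\eta_k$. Let

$$\zeta=\max_{t\ge0}\frac{1+t}{1+t^{p-1}}\in(1,2).$$

At a maximizer $t$ we have $\zeta t^{p-1}=t-(\zeta-1)$. Thus $\zeta-1<t$, and

$$\zeta(\zeta-1)^{p-2}<\zeta t^{p-2}<1. \tag{2.3}$$

If $\eta_2=0$, the next BB stepsize is $1$ and the method stops at the origin. Suppose that $\eta_2\neq0$. The mean of $(p-1)|\eta|^{p-2}$ over any interval with endpoint $\eta_1$ is at least $|\eta_1|^{p-2}/\zeta$. Therefore $0<u_1\le\zeta+o(1)$ as $\delta\to0$, and $|\eta_2|<|\eta_1|$ for small $\delta$.

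If $u_1<1$, then $u_2<u_1$. If $u_1>1$, then $u_2=u_1(u_1-1)^{p-2}(1+o(1))<1$ by (2.3). In both cases $u_2,\dots,u_m\in(0,1)$, so (2.2) holds for the last step of the first cycle. This gives (ii) when $\xi_2\ne0$. When $\xi_2=0$, the first component stays zero, and $\eta_k\to0$ by the argument preceding the lemma. □

The next lemma allows us to discard any finite number of iterations in statements about null sets.

**Lemma 2.** *For each $k$, the preimage of a null set under $(x_0,x_1)\mapsto(\xi_k,\eta_k,\alpha_k)$ is null.*

**Proof.** It suffices to show that each map in the composition is a submersion on an open set of full measure. Note that $h'$ is analytic off $0$ and is not affine on any interval. It therefore agrees with a given affine function at only countably many points. In particular, almost no secant slope of $h'$ equals $1$, and so $\partial\alpha_1/\partial\xi_0\ne0$ almost everywhere. This settles $k=1$.

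A step that keeps the stepsize has Jacobian $(1-\alpha)(1-\alpha h''(\eta))$, which is nonzero almost everywhere.

For a step that recomputes it, use the coordinates $(\xi_+,\eta_+,\eta)$, which are valid when $\alpha\ne1$ and $h'(\eta)\neq0$. By (2.1),

$$\frac1{\alpha^{BB}-1}=\xi_+^2F(\eta,\eta_+)+\frac{c}{1-c}$$

for some function $F$. The derivative $\partial c/\partial\eta=(h''(\eta)-c)/(\eta-\eta_+)$ is nonzero for almost every $(\eta,\eta_+)$. For such a pair, $\partial\alpha^{BB}/\partial\eta$ vanishes for at most two values of $\xi_+$. □

By Lemmas 1 and 2, almost every starting pair for which $\eta_k\to0$ has an orbit that enters $\mathcal R$. There the sign of $\eta$ is constant. We take it to be positive, since the other case follows by replacing $\omega(\eta)$ with $\omega(-\eta)$. On $\mathcal R$ we introduce

$$L=-(p-2)\log\eta,\qquad b=\log(\alpha-1),\qquad z=\alpha e^{-L},\qquad r=\log\xi^2+\gamma L,$$

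where $\gamma=2(p-1)/(p-2)$. Up to bounded factors, $e^L$ is the condition number of the Hessian and $e^r$ is $\rho^2$. Note that $b<L$. With

$$\sigma=1-(m-\tfrac12)(p-2),$$

we have, for every real $t$,

$$r-(2m+1-t)L=2\log\frac{|\xi|}{|\eta|^{\sigma+t(p-2)/2}}. \tag{2.4}$$

For the state at the beginning of a cycle, we also set

$$w=r+(2m-2)b,\qquad q=w+2b.$$

Up to bounded terms, $w$ and $q$ are the values of $r$ just before and just after the last step of the cycle. Primes will denote values at the beginning of the next cycle.

**Lemma 3.** *For $m\ge1$, one cycle in $\mathcal R$ satisfies*

$$L'=L+O(1),\qquad b'=\min\{-w,L\}+O(1),\qquad w'=w+2b+(2m-2)b'+O(1), \tag{2.5}$$

*with constants depending only on $h$ and $m$.*

*Moreover, the cycle extends to a smooth map of four independent variables $(w,b,L,z)$, with $L$ large and $0\le z\le\bar z$. There are smooth functions $\Delta_0,G_0,\chi_0$ on $[0,\bar z]$ such that this map is approximated by*

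$$
\begin{aligned}
&L'=L+\Delta_0(z),\qquad w'=w+2b+(2m-2)b'+\gamma\Delta_0(z),\\
&b'=-w-G_0(z),\qquad z'=0 &&\text{if } w+L>0,\\
&b'=L'-\log\chi_0(z),\qquad z'=1/\chi_0(z) &&\text{if } w+L<0.
\end{aligned} \tag{2.6}
$$

*The errors in* (2.6) *and their first derivatives are $O(e^{-|w+L|}+e^{-\theta L})$, where $\theta=\min\{1,1/(p-2)\}$.*

**Proof.** A step multiplies $\eta$ by $1-z\omega(\eta)$. While $\alpha$ is kept, it multiplies $z$ by the $(p-2)$-th power of this factor. Let $\rho$ and $c$ refer to the last step of the cycle. Then

$$L'=L+\Delta,\qquad \log\rho^2=w+G,\qquad c=\chi e^{-L'},$$

where $\Delta$, $G$ and $\chi>1$ are smooth functions of $(z,\eta)$ on the compact rectangle $[0,\bar z]\times[0,\bar\eta]$. Put $Y=e^{-w-G-L'}$. Formula (2.1) becomes

$$e^{b'}=e^{-w-G}\,\frac{1-c}{1+\chi Y}=e^{L'}\,\frac{1-c}{\chi+1/Y},\qquad z'=\frac{e^{-L'}+Y}{1+\chi Y}.$$

Since $c\le1/2$ and $\log Y=-(w+L)+O(1)$, this proves (2.5).

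Let $\Delta_0,G_0,\chi_0$ be the restrictions of $\Delta,G,\chi$ to $\eta=0$. Since $\eta=e^{-L/(p-2)}$, we obtain (2.6) by expanding in $Y$ when $w+L>0$, and in $1/Y$ when $w+L<0$. □

Explicitly, let

$$\ell(z)=-(p-2)\log(1-z),\qquad \psi(z)=z(1-z)^{p-2}.$$

With $\psi^i$ denoting the $i$-th iterate of $\psi$,

$$\Delta_0=\sum_{i=0}^{m-1}\ell\circ\psi^i,\qquad G_0=\gamma\sum_{i=0}^{m-2}\ell\circ\psi^i,\qquad \chi_0(z)\ge\chi_0(0)=p-1. \tag{2.7}$$

Until the end of Section 3, subscripts on $w,b,q,L,z$ count cycles. By (2.5),

$$q_{j+1}=q_j+2m\,b_{j+1}+O(1). \tag{2.8}$$

**Theorem 1.** *Let $m\ge2$. There is a constant $C$ such that, for every starting pair as in Lemma 1, either the method stops at the origin, or $\eta_k\to0$ and*

$$|\xi_k|\le C|\eta_k|^{\sigma}\qquad\text{for all }k>3m.$$

**Proof.** Only case (ii) of Lemma 1 needs proof. We have $2m\min\{-w,L\}\le-w+(2m-1)L$. Hence (2.5) and (2.8) give

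$$q_{j+1}\le2b_j+(2m-1)L_j+O(1)\le(2m+1)L_j+O(1).$$

By (2.4), this is the required bound at the end of the third cycle and of every later one. Within a cycle, $|\xi_k|$ is monotone and $\eta_k$ changes by a bounded factor. □

## 3 Divergence of the CBB method

In this section we show that Theorem 1 is nearly attained by almost every trajectory. We say that cycle $j$ has type $S$ (saturated) if $w_j+L_j<0$, and type $U$ otherwise. By (2.5), a cycle of type $S$ is followed by a stepsize of the largest possible order, $e^L$.

### 3.1. A criterion for measure zero

The derivatives of $(w',b')$ with respect to $(w,b)$ in (2.6) are

$$M_U=\begin{pmatrix}-\nu&2\\-1&0\end{pmatrix},\qquad M_S=\begin{pmatrix}1&2\\0&0\end{pmatrix},\qquad \nu=2m-3.$$

For a word $W$ in the letters $U$ and $S$, let $M_W$ be the corresponding product, with the first letter acting first. Vectors are measured in the sup-norm. The following covering argument is of a kind familiar in hyperbolic dynamics; compare [2].

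**Lemma 4.** *Let $m\ge2$, and let $\mathcal A$ be a set of nonempty words, none of which has more than $\nu$ consecutive letters $S$. Let $\Gamma=-\Gamma$ be a closed cone in $\Re^2$ containing $(1,0)$. Suppose that each $M_W$, $W\in\mathcal A$, maps $\Gamma\setminus\{0\}$ into the interior of $\Gamma$. Suppose also that there are numbers $E(W)>0$ with*

$$\|M_Wd\|\ge E(W)\|d\|\quad(d\in\Gamma),\qquad \sum_{W\in\mathcal A}\frac1{E(W)}<\infty.$$

*Then there is $K>0$ such that only a null set of states in $\mathcal R$ have orbits with all three of the following properties:*

(a) *$|w_j+L_j|\ge K$ for all large $j$;*

(b) *from some cycle on, every finite block of types belongs to $\mathcal A$;*

(c) *$w_j/L_j$ is bounded.*

**Proof.** The two sets

$$\{(w,b,L,z):\ \pm(w+L)\ge K,\ \ L\ge K,\ \ 0\le z\le\bar z\}$$

are convex. On each of them, the derivatives of the errors in (2.6) are bounded by a number $\epsilon$ that tends to $0$ as $K\to\infty$.

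Consider two orbits that stay in these sets and follow the same word $W\in\mathcal A$ of length $N$. Let $d$ be their initial difference in $(w,b)$ and $\tilde d$ their initial difference in $(L,z)$, with $\|\tilde d\|\le\|d\|$. By the mean value theorem, the differences after $N$ cycles satisfy

$$\|d_N-M_Wd\|\le C_N(\|\tilde d\|+\epsilon\|d\|),\qquad \|\tilde d_N\|\le C_0\|\tilde d\|+C_N\epsilon\|d\|. \tag{3.1}$$

Here $C_0\ge1$ does not depend on $N$. Indeed, under (2.6) the difference in $z$ is annihilated after at most $\nu+1$ cycles, and the difference in $L$ is constant from then on.

Choose $N$ so that the words of length $N$ in $\mathcal A$ satisfy

$$\sum_{|W|=N}\frac{2}{E(W)}\le\frac1{2C_0}. \tag{3.2}$$

Next choose a small $\tau\in(0,1)$, and then $K$ so large that $C_N\epsilon\le\tau$. Suppose that $d\in\Gamma$ and $\|\tilde d\|\le\tau\|d\|$. If $\tau$ is small enough, (3.1) and compactness give

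$$d_N\in\Gamma,\qquad \|d_N\|\ge\tfrac12E(W)\|d\|\ge2C_0\|d\|,\qquad \|\tilde d_N\|\le2C_0\tau\|d\|\le\tau\|d_N\|.$$

This estimate can therefore be iterated.

For an integer $B$, let $Z_B$ be the Borel set of states whose orbits satisfy (a) and (b) from cycle $0$ on, with $L_0\ge K$ and $|w_j|+|b_j|\le B(j+1)$ for all $j$. Fix $b_0$ and $L_0$, which also fixes $z_0$. Two points of $Z_B$ on this line that share their first $i$ words $W_1,\dots,W_i$ of length $N$ differ in $w_0$ by at most

$$2B(iN+1)\prod_{l=1}^{i}\frac2{E(W_l)}.$$

Summing over the words and using (3.2), we see that $Z_B$ meets the line in a set of measure at most $2B(iN+1)2^{-i}$. Letting $i\to\infty$ and applying Fubini's theorem shows that $Z_B$ is null.

Along any orbit, $L_j\to\infty$ and $L_j=O(j)$. Property (c) and (2.5) give $b_j=O(L_j)$. Hence an orbit with properties (a)–(c) enters some $Z_B$. By the proof of Lemma 2, the preimages of these sets are null. □

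### 3.2. The case $m=2$

For $m=2$ the exponent in Theorem 1 is exact almost everywhere. The reason is a slow drift along a pattern of four cycles. This pattern is a singular counterpart of the eight-step cycles found in [6] for quadratics.

**Theorem 2.** *Let $m=2$. For almost every starting pair for which $\eta_k\to0$,*

$$\limsup_{k\to\infty}\frac{|\xi_k|}{|\eta_k|^{\sigma+\epsilon}}=\infty\qquad\text{for every }\epsilon>0.$$

**Proof.** By (2.4), it suffices to show that only a null set of orbits in $\mathcal R$ satisfy, for some $\epsilon>0$,

$$q_j\le(5-\epsilon)L_j\qquad\text{for all large }j. \tag{3.3}$$

The matrix $M_U$ has two distinct eigenvalues of modulus $\sqrt2$. So Lemma 4 applies with $\Gamma=\Re^2$ and $\mathcal A=\{U,UU,UUU,\dots\}$. Let $K$ be the resulting constant. Orbits with $w_j+L_j>K$ for all large $j$ satisfy (c) by Theorem 1, and hence form a null set. We show that no other orbit satisfies (3.3).

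Suppose that (3.3) holds and that $w_j+L_j\le K$ infinitely often. While the latter inequality persists, $w$ grows by $4L+O(1)$ in each cycle after the first. Hence there are arbitrarily large $i$ with

$$w_{i-1}+L_{i-1}\le K<w_i+L_i. \tag{3.4}$$

Write $w=w_i$ and $L=L_i$. Up to bounded terms, we have $b_i=L$ and $b_{i+1}=-w$, and therefore $q_i=w+2L$ and $q_{i+1}=2L-3w$. For large $i$, (3.3) now gives

$$-1+\epsilon/4\le w_i/L_i\le3-\epsilon/2. \tag{3.5}$$

Again up to bounded terms, (2.5) yields

$$w_{i+1}=2L-w,\qquad w_{i+2}=-2L-w,\qquad w_{i+3}=w-4L,\qquad w_{i+4}=w.$$

Thus cycles $i,\dots,i+3$ have types $UUSS$, and (3.4) holds at $i+4$. The pattern repeats forever, with (3.5) at each repetition. In particular $|w_j+L_j|\to\infty$, so (2.6) holds with errors $o(1)$.

We now compute the drift as $i$ runs through this progression. Put $\hat z=1/(p-1)$ and $z^*=1/\chi_0(\hat z)\le\hat z$. Then

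$$(z_i,z_{i+1},z_{i+2},z_{i+3})\to(z^*,0,0,\hat z).$$

Define

$$\ell_1=\ell(\hat z),\qquad \ell_2=\ell(\psi(\hat z)),\qquad \ell_3=\ell(z^*),\qquad \ell_4=\ell(\psi(z^*)).$$

Both $\ell$ and $\psi$ increase on $[0,\hat z]$, and $\psi(z)\le z$. Hence $\ell_4>0$ is the smallest of these four numbers, and

$$L_{i+4}-L_i\to D_L=\ell_1+\ell_2+\ell_3+\ell_4\ge4\ell_4.$$

By (2.6) and (2.7), up to $o(1)$,

$$
\begin{aligned}
b_i&=L_i+\log z^*, & b_{i+1}&=-w_i-\gamma\ell_3,\\
b_{i+2}&=-w_i-2b_i-2b_{i+1}-\gamma(\ell_3+\ell_4),\qquad & b_{i+3}&=L_i+\ell_3+\ell_4+\log\hat z.
\end{aligned}
$$

Their sum tends to $\ell_3+\ell_4+\log(\hat z/z^*)-\gamma\ell_4$, which is at least $(2-\gamma)\ell_4$. Over the four cycles, $\log\xi^2$ changes by four times this sum. Since $w=\log\xi^2+\gamma L+2b$, the differences $w_{i+4}-w_i$ have a limit

$$D_w\ge4(2-\gamma)\ell_4+(\gamma+2)D_L\ge3D_L+4\ell_4.$$

Consequently $w_i/L_i\to D_w/D_L>3$, which contradicts (3.5). □

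### 3.3. The case $m\ge3$

For longer cycles we show that an orbit without large peaks has too few possible sequences of types to offset the expansion.

**Theorem 3.** *Let $m\ge3$. For almost every starting pair for which $\eta_k\to0$,*

$$\limsup_{k\to\infty}\frac{|\xi_k|}{|\eta_k|^{\sigma+2(p-2)}}>0.$$

**Proof.** Recall that $\nu=2m-3\ge3$. Consider an orbit in $\mathcal R$ on which the quotient tends to $0$. By (2.4) with $t=4$,

$$w_j-\nu L_j\to-\infty,\qquad q_j-\nu L_j\to-\infty. \tag{3.6}$$

We verify the hypotheses of Lemma 4. Each computation involves a bounded number of consecutive cycles, so we write $L$ for any of the corresponding $L_j$.

By (2.5), $w_{j-1}\le-b_j+O(1)$. Inserting this and $b_{j-1}<L_{j-1}$ in the recurrence for $w_j$ gives

$$b_j\ge\frac{w_j-2L}{\nu}-O(1). \tag{3.7}$$

*Property (a).* Fix any $K$ and suppose that $|w_j+L_j|<K$. Then $b_{j+1}=L+O(1)$, and $b_j\ge-L-O(1)$ by (3.7). Hence

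$$q_{j+1}=w_j+2b_j+2mb_{j+1}+O(1)\ge\nu L-O(1).$$

By (3.6), this happens only finitely often.

*Properties (b) and (c).* A run of type $S$ cannot last forever, because $w$ increases by $2mL+O(1)$ in each of its cycles after the first. Let $j$ be large and of type $U$. Then

$$q_{j+1}=2b_j-(2m-1)w_j+O(1). \tag{3.8}$$

If $2\le n\le\nu+1$ and cycles $j+1,\dots,j+n-1$ have type $S$, then

$$w_{j+n}=q_{j+1}+\big(2m(n-1)-2\big)L+O(1). \tag{3.9}$$

From (3.6)–(3.8),

$$q_{j+1}\ge-\Big((2m-1)\nu-2+\frac4\nu\Big)L-O(1)\ge-(2m-1)\nu L-O(1).$$

For $n=\nu+1$, formula (3.9) then gives $w_{j+n}\ge(\nu-2)L-O(1)>0$. So at most $\nu$ consecutive cycles of type $S$ follow cycle $j$.

Suppose in addition that cycle $j-1$ has type $S$. Then $b_j=L+O(1)$, and $w_j=q_j-2b_j\le(\nu-2)L+O(1)$. Formulas (3.8) and (3.9) with $n=\nu-1$ give $w_{j+n}\ge(\nu-2)L-O(1)>0$. In this case at most $\nu-2$ consecutive cycles of type $S$ follow.

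Thus (b) holds for the set $\mathcal A$ of nonempty words containing neither $S^{\nu+1}$ nor $SUS^{\nu-1}$. Property (c) follows from (3.6), (3.9), the lower bound for $q_{j+1}$, and $w_{j+1}\ge q_{j+1}-2L_{j+1}$.

*Expansion.* Let $\Gamma$ consist of the multiples of the vectors $(1,t)$ with $-1/4\le t\le2/3$. The matrix $M_S$ sends the slope $t$ to $0$, and $M_U$ sends it to $1/(\nu-2t)\in(0,3/5]$. Both map $\Gamma\setminus\{0\}$ into the interior of $\Gamma$.

On $\Gamma$, the quantity $|d_1+2d_2|$ lies between $\frac12\|d\|$ and $\frac73\|d\|$. It is preserved by $M_S$, and $M_U$ multiplies it by

$$\frac{\nu+3}{1+2t}-1.$$

This factor always exceeds $3/2$. It equals $\nu+2$ at $t=0$. On the invariant interval $0\le t\le1/(\nu-1)$, it is at least $\nu-4/(\nu+1)\ge\nu-1$.

We may therefore take $E(W)$ to be $3/14$ times a product over the runs of $U$ in $W$. An initial run of length $n$ contributes $(3/2)^n$, and any other run of length $n$ contributes $(\nu+2)(\nu-1)^{n-1}$.

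Apart from the words $U^n$, each word in $\mathcal A$ consists of three parts:

- an initial piece $U^nS^l$ with $n\ge0$ and $1\le l\le\nu$;
- any number of blocks $U^nS^l$ with $n,l\ge1$;
- a final piece $U^n$ with $n\ge0$.

The reciprocal contributions of the initial and final pieces have finite sums. In a block, $l\le\nu-2$ if $n=1$, and $l\le\nu$ otherwise. The sum of the reciprocal contributions over all possible blocks is thus at most

$$\frac{\nu-2}{\nu+2}+\sum_{n\ge2}\frac{\nu}{(\nu+2)(\nu-1)^{n-1}}=\frac1{\nu+2}\Big(\nu-2+\frac\nu{\nu-2}\Big)\le\frac{\nu+1}{\nu+2}<1.$$

Summing over the number of blocks gives $\sum_W1/E(W)<\infty$. Lemma 4 completes the proof. □

### 3.4. The critical exponent

For $m\ge3$, the exponent in Theorem 1 is still exact in the worst case.

**Theorem 4.** *Let $m\ge3$ and $\epsilon>0$. There are starting pairs arbitrarily close to the origin for which $\limsup_k|\xi_k|/|\eta_k|^{\sigma+\epsilon}=\infty$.*

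**Proof.** On bounded sets, (2.5) shows that $(w/L,b/L)$ evolves, with error $O(1/L)$, by the Lipschitz map

$$\Phi(t,v)=\big(t+2v+(\nu+1)\min\{-t,1\},\ \min\{-t,1\}\big).$$

Put $A=2m(2m-4)+1$. For $-1<t<0$, the orbit of $(t,1)$ begins

$$(t,1)\mapsto(2-\nu t,\,-t)\mapsto\big(-\nu(2-\nu t)-2t,\ \nu t-2\big)\mapsto(At-2m,\,1).$$

The first coordinate then increases by $2m$ per cycle as long as it is below $-1$. Thus the return map is $t\mapsto At$ modulo $2m$.

Let $\kappa=2m/(A^N-1)$. The points $t_i=-1+A^i\kappa$, $0\le i<N$, lie in $(-1,0)$. Since $A\equiv1\pmod{2m}$, they form a periodic orbit of the return map. Hence $(t_0,1)$ is periodic for $\Phi$, with some period $P$, and its orbit avoids the line $t=-1$. On a small closed interval $J$ centered at $t_0$,

$$\Phi^P(t,1)=\big(t_0+A^N(t-t_0),\,1\big).$$

Take a segment of states with fixed large $L$ and fixed $b=L+O(1)$, on which $w/L$ ranges over $J$. After $P$ cycles the values of $w/L$ cover $J$. Also $b=L+O(1)$ again, with a uniform constant, because the last of these cycles has type $S$. By the intermediate value theorem, there are nested compact subsegments on which $w_{iP}/L_{iP}$ has range exactly $J$, for $i=1,2,\dots$.

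At a point of their intersection, (2.8) gives

$$q_{iP+1}=2L_{iP}-(2m-1)w_{iP}+O(1),\qquad w_{iP}/L_{iP}\in J.$$

If $N$ is large and $J$ is small, $q_{iP+1}/L_{iP}$ eventually stays as close to $2m+1$ as we wish. By (2.4), this gives the required growth.

Finally, $r\le L+O(1)$ at the last two points of cycle $iP-1$. Since $\gamma>2$, these points tend to the origin as $i\to\infty$. We use them as starting pairs. □

Put

$$p_m=\frac{4m}{2m-1}.$$

The exponent $\sigma$ has the sign of $p_m-p$. For $m\ge3$, the exponent $\sigma+2(p-2)$ has the sign of $p_{m-2}-p$. Theorems 1–4 therefore give the following result.

**Corollary 1.** *Let $f$ satisfy* (1.3)–(1.4)*, and let $m\ge2$.*

(i) *If $p<p_m$, CBB converges to the origin from every pair $x_0\ne x_1$ sufficiently close to it.*

(ii) *If $p>p_m$, there are starting pairs arbitrarily close to the origin whose iterates are unbounded.*

(iii) *Suppose that $m=2$ and $p>p_2=8/3$, or that $m\ge3$ and $p\ge p_{m-2}$. Then the pairs in $\Re^2\times\Re^2$ from which CBB converges to the origin form a null set. Almost every pair near the origin gives unbounded iterates, except possibly when $m\ge3$ and $p=p_{m-2}$.*

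For analytic functions of the form (1.3), we obtain a converse to the local convergence theorem of [6].

**Corollary 2.** *Let $h$ be real analytic on $\Re$ with a strict local minimum at $0$, let $f=\xi^2/2+h(\eta)$, and let $m\ge2$. Then CBB converges to the origin from a set of starting pairs of positive measure if and only if $\nabla^2f(0)$ is positive definite.*

**Proof.** If $h''(0)>0$, apply the local convergence theorem of [6] quoted in Section 1. Otherwise (1.4) holds with an even integer $p\ge4$. Since $p_1=4$ and $p_m$ decreases with $m$, Corollary 1(iii) applies. □

## 4 The BB method and an adaptive cycle length

We now compare CBB with two methods that recompute the stepsize more often. One is the BB method. The other, which we call the *adaptive method*, uses two of the criteria of [6, Section 4.2] for ending a cycle. It computes a new BB stepsize after step $k$ if the current one has been used $\bar M$ times, or if

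$$\frac{s_k^{\mathsf T}y_k}{\|s_k\|_2\|y_k\|_2}\ge\beta. \tag{4.1}$$

Otherwise it sets $\alpha_{k+1}=\alpha_k$. Here $\bar M\ge2$ and $\beta\in(0,1)$ are arbitrary. The stepsize bounds and the other safeguards of [6] are omitted. In this section, the subscript $k$ counts iterations for all variables.

### 4.1. Two stable patterns

**Theorem 5.** *Let $f$ satisfy* (1.3)–(1.4)*. For each of the following statements, every neighborhood of the origin contains a nonempty open set of starting pairs on which it holds.*

(i) *The BB method converges R-linearly to the origin.*

(ii) *For the adaptive method, $\eta_k\to0$, and at every eighth iterate $|\xi_k|$ lies between two positive multiples of $|\eta_k|^{2-p/2}$. In particular, the iterates do not converge to the origin if $p\ge4$.*

**Proof.** In the notation of (2.1), the square of the left side of (4.1) is

$$\frac{(\rho^2+c)^2}{(\rho^2+1)(\rho^2+c^2)}.$$

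For large $L$, the test therefore succeeds if $r\ge L/2$ or $r\le-5L/2$, and it fails if $|r+L|\le L/2$.

Consider a state in $\mathcal R$ with large $L$ and a newly computed stepsize with $b=L+O(1)$. Write $r=a$ for BB and $r=-L+a$ for the adaptive method, and suppose that $|a|\le L/4$. Every step adds $2b+O(1)$ to $r$. By Lemma 3 with $m=1$, recomputing the stepsize replaces $b$ by $\min\{-r,L\}+O(1)$, where $r$ is the value before the step. This gives Table 1. The adaptive method keeps its stepsize after step $0$ and recomputes it after steps $1,\dots,7$.

| step | BB: $r$ | BB: $b$ | adaptive: $r$ | adaptive: $b$ |
|---|---|---|---|---|
| 0 | $a$ | $L$ | $-L+a$ | $L$ |
| 1 | $2L+a$ | $-a$ | $L+a$ | $L$ |
| 2 | $2L-a$ | $-2L-a$ | $3L+a$ | $-L-a$ |
| 3 | $-2L-3a$ | $-2L+a$ | $L-a$ | $-3L-a$ |
| 4 | $-6L-a$ | $L$ | $-5L-3a$ | $-L+a$ |
| 5 | $-4L-a$ | $L$ | $-7L-a$ | $L$ |
| 6 | $-2L-a$ | $L$ | $-5L-a$ | $L$ |
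| 7 | $-a$ | $L$ | $-3L-a$ | $L$ |
| 8 | | | $-L-a$ | $L$ |

Table 1: One period of each method, up to bounded terms.

Whenever the stepsize is recomputed, $|r+L|\ge L/5$. Hence the formulas (2.6) hold with errors $O(e^{-\theta'L})$ for some $\theta'>0$. These formulas are affine in $(r,b,L)$, with constant terms that depend only on $z$, and they reset $z$ to $0$ during each period. At the end of a period, $z$ and $b-L$ therefore have fixed values, up to errors of the same order.

Consequently, from the second period on, one period acts by

$$a\mapsto-a+D+O(e^{-\theta'L}),\qquad L\mapsto L+D'+O(e^{-\theta'L}),$$

with constants $D$ and $D'>0$. The constant $D$ cancels over two periods, and the errors are summable. Fix the initial value $a_0$ and let the initial $L$ be large. By induction, the pattern repeats forever, and after $i$ periods

$$a=(-1)^ia_0+O(1), \tag{4.2}$$

with a constant independent of $a_0$.

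Since $L$ grows linearly, $\eta_k\to0$ R-linearly. For BB we have $r\le2L+O(1)$ throughout, that is, $|\xi_k|=O(|\eta_k|)$. For the adaptive method we have $r=3L+O(1)$ at step $2$ of each period, which is the estimate in (ii).

To obtain such a state from a starting pair, take $\eta_0=2\eta_1>0$ small, and choose $\xi_0=\xi_1$ to give the required $r$. Then $z$ is close to $1/(2^{p-1}-1)<\bar z$. All nearby pairs are also suitable. □

### 4.2. Nonmonotone line search

The usual way to globalize BB methods [12] is the test of Grippo, Lampariello and Lucidi [9]:

$$f(x_{k+1})\le\max_{0\le i\le\min\{k,M-1\}}f(x_{k-i})-\mu\,\alpha_k\|g_k\|_2^2. \tag{4.3}$$

This test excludes growing peaks. For $p=4$, however, the peaks in Theorem 5(ii) stay bounded. On the quartic, every second peak turns out to decrease just enough to be accepted.

**Theorem 6.** *Let $f=\xi^2/2+\eta^4/4$, $M\ge16$ and $0<\mu<1/2$. There is a nonempty open set of starting pairs for which every step of the adaptive method satisfies* (4.3)*, the iterates are bounded, and*

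$$0=\liminf_{k\to\infty}\|g_k\|<\limsup_{k\to\infty}\|g_k\|.$$

**Proof.** Take an orbit from the proof of Theorem 5(ii), and number the steps of a late period as in Table 1. Let $\lambda=\eta_2^2$. Let $H=|\xi_2|$ and $H^+=|\xi_{10}|$ be two consecutive peaks. The peaks are bounded above and bounded away from zero.

By (2.1) and Table 1, up to factors $1+O(\lambda^2)$,

$$\alpha_{k+1}-1=\frac{(1-c_k)\eta_k^6}{\xi_k^2}\quad(k=1,2,3),\qquad \alpha_{k+1}-1=\frac{1-c_k}{c_k}\quad(k=-1,4,5,6,7).$$

Here $c_k=\eta_k^2(3-3z_k+z_k^2)$. Also $\alpha_1=\alpha_0$ and $\alpha_9=\alpha_8$. Substituting in $|\xi_{k+1}|=(\alpha_k-1)|\xi_k|$, we obtain, again up to a factor $1+O(\lambda^2)$,

$$HH^+=\frac{\eta_2^4\eta_3^6}{\eta_5^{10}}\cdot\frac{(1-z_1)^2}{z_1^2}\cdot\frac{z_5z_6z_7z_8^2}{(1-z_5)^8(1-z_6)^6(1-z_7)^4}\cdot\frac{(1-c_7)^2\prod_{k=2}^6(1-c_k)}{(1-c_1)(1-c_{-1})^2}. \tag{4.4}$$

We expand (4.4) to first order in $\lambda$. Each of $z_2,z_3,z_4$ equals $\lambda+O(\lambda^2)$. Up to $O(\lambda^2)$,

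$$z_5=\frac{1-\lambda}3,\qquad z_{k+1}=\frac{(1-z_k)^2}{3-3z_k+z_k^2}\quad(k=5,6,7),\qquad z_9=z_8(1-z_8)^2.$$

Thus $z_k=\hat z_k(1+\epsilon_k\lambda)+O(\lambda^2)$, where $\hat z_k$ and $\epsilon_k$ are the rational numbers shown in Table 2.

| $k$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| $\hat z_k$ | $1/3$ | $4/19$ | $225/871$ | $0.2400$ | $0.1386$ |
| $\epsilon_k$ | $-1$ | $12/19$ | $-0.1947$ | $0.0811$ | $0.0299$ |

Table 2: Expansion of the long steps (decimal entries are rounded).

From one period to the next, $\lambda$ is multiplied by $\vartheta+O(\lambda)$, where $\vartheta=\prod_{k=5}^9(1-\hat z_k)^2\approx0.0653$. The quantities $z_1$ and $c_{-1}$ are the $z_9$ and $c_7$ of the preceding period. The limits of $c_k/\lambda$ for $k=-1,1,2,\dots,7$ are, after rounding,

$$9.72,\quad3.51,\quad3,\quad3,\quad3,\quad2.11,\quad1.07,\quad0.63.$$

The coefficients of $\lambda$ in the logarithms of the four factors in (4.4) are then $24$, $-1.06$, $-3.66$ and $9.50$, again after rounding. Hence

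$$HH^+=C\big(1+\kappa\lambda+O(\lambda^2)\big),\qquad \kappa>28,$$

with constants $C$ and $\kappa$. Dividing the same relation for the next period by this one, we find that the peak $H^{++}$ following $H^+$ satisfies, for small $\lambda$,

$$H^{++}/H=1-\kappa(1-\vartheta)\lambda+O(\lambda^2)\le1-25\lambda. \tag{4.5}$$

We now check (4.3) for late steps. At a peak of height $H$ we have $f=H^2/2+O(\lambda^2)$. At all other iterates, Table 1 gives $\|g_k\|_2^2=O(\lambda^2)$ and $\alpha_k=O(1/\lambda)$. There are three cases.

- For the step that produces $H^{++}$, the peak $H$ is the iterate $x_{k-15}$, so it is included in the maximum. By (4.5), the value of $f$ decreases by at least $24\lambda H^2$ between these peaks. On the other hand, $\alpha_k\|g_k\|_2^2=c_7(H^{++})^2(1+o(1))\le\lambda H^2$.
- For a step that leaves a peak $H$, we have $f(x_{k+1})=o(1)$ and $\alpha_k\|g_k\|_2^2=H^2+o(1)$. The step is accepted because $\mu<1/2$.
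- For every other step, $f(x_{k+1})+\mu\alpha_k\|g_k\|_2^2=o(1)$, while the maximum in (4.3) includes a peak.

It remains to remove the initial steps. By (4.2), if $a_0$ is large, the even-numbered peaks are at least twice as high as the odd-numbered ones. Restart the method at a late even-numbered peak. The next peak is then accepted by comparison with the first, and all other steps are accepted as above.

These estimates are uniform on a small open set of the original starting pairs. By the proof of Lemma 2, the restart states therefore contain an open set. Its preimage under $(x_0,x_1)\mapsto(x_1,\alpha_1)$ is the required set. □

## 5 Conclusion and discussion

For analytic functions $\xi^2/2+h(\eta)$ with a strict local minimum at the origin, and for every $m\ge2$, a positive definite Hessian is necessary for CBB to converge to that minimum from a set of positive measure. The BB method does not need this condition to converge from an open set. For growth of order $p$, the threshold for local convergence of CBB is $4m/(2m-1)$, so longer cycles tolerate less degeneracy. An adaptive cycle length does not restore convergence for $p\ge4$, even though only one stepsize per eight iterations is reused in our example.

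These results do not contradict the convergence theory for the safeguarded algorithm of [6], which imposes a bound $\alpha_k\le\alpha_{\max}$. Theorem 6 shows that the line search (4.3) cannot take the place of such a bound. The bound has its own cost on (1.3). It gives $|\eta_{k+1}|\ge|\eta_k|(1-C|\eta_k|^{p-2})$ near the minimizer, so the convergence is at best sublinear unless $\eta_k$ vanishes.

Some questions remain open. We have not settled convergence at $p=p_m$, where Theorem 1 gives only boundedness. For $m\ge3$ and $p_m<p<p_{m-2}$, we have proved that divergent trajectories exist, but not that they have positive measure. Finally, the proofs use the form (1.3), and we do not know which nonseparable singular minimizers behave in the same way.

## References

[1] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[2] R. Bowen and D. Ruelle, *The ergodic theory of Axiom A flows*, Invent. Math., 29 (1975), pp. 181–202.

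[3] O. Burdakov, Y. H. Dai, and N. Huang, *Stabilized Barzilai-Borwein method*, J. Comput. Math., 37 (2019), pp. 916–936.

[4] Y. H. Dai, *A new analysis on the Barzilai-Borwein gradient method*, J. Oper. Res. Soc. China, 1 (2013), pp. 187–198.

[5] Y. H. Dai and R. Fletcher, *On the asymptotic behaviour of some new gradient methods*, Math. Program., 103 (2005), pp. 541–559.

[6] Y. H. Dai, W. W. Hager, K. Schittkowski, and H. Zhang, *The cyclic Barzilai-Borwein method for unconstrained optimization*, IMA J. Numer. Anal., 26 (2006), pp. 604–627.

[7] D. Davis, D. Drusvyatskiy, and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

[8] A. Friedlander, J. M. Martínez, B. Molina, and M. Raydan, *Gradient method with retards and generalizations*, SIAM J. Numer. Anal., 36 (1999), pp. 275–289.

[9] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

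[10] R. Gu, *Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions*, arXiv:2609.25800, 2026.

[11] D. Li, X. Jiang, and M. Hong, *Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$*, arXiv:2607.21579, 2026.

[12] M. Raydan, *The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem*, SIAM J. Optim., 7 (1997), pp. 26–33.

[13] S. Yang and Y. X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.
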